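# The Certifiability Threshold of a Moving Cost Trajectory: Online Sensing Competes with Hindsight, Given a Margin

Claude

*Autonomous unpublished manuscript*

Theorems and proofs extending K. Attri, *CERT-FLOW: Theory* (July 2026)

## 1 Setting

Let $G=(V,E)$ be a directed graph with $m$ edges, parallel edges allowed. A *path* is a simple path from the start to the goal. At least one exists, and each has at most $L$ edges. For a vector $x$ on the edges, write $x(A)=\sum_{e\in A}x_e$.

Rounds are $t=1,\dots,T$, with $T\ge2$. The *trajectory* $c=(c_e(t))$ is fixed and unknown, and $\mathrm{OPT}(t)=\min_P c(P,t)$. Costs are arbitrary reals unless a range is stated. An observation of $e$ in round $t$ returns $c_e(t)+\eta$.

**Assumption 1** (A1: bounded drift)**.** *The trajectory has drift at most $\rho$, that is, $|c_e(t)-c_e(v)|\le\rho_e|t-v|$ for all $e,t,v$. The vector $\rho$ is known.*

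**Certificates.** A certificate is a triple $(\mathrm{LB},\mathrm{UB},P)$. It is *valid* in round $t$ if $\mathrm{LB}\le\mathrm{OPT}(t)\le c(P,t)\le\mathrm{UB}$. Its *gap* is $\mathrm{UB}-\mathrm{LB}$, and the target is $\varepsilon>0$.

The first $t_0$ rounds are a burn-in, in which our policies take their initial readings (one per edge, except in Section 5). Let $N$ be the number of observations they make afterwards. A later round is *open* if its reported gap exceeds $\varepsilon$. Our policies sense in every open round, so $N$ also bounds the number of open rounds.

**Results.** Attri's threshold T2′ has two halves. His Theorem 3 shows that round-robin sensing sustains the gap $2Lq+\rho L(L-1)$, where $q$ is the noise margin, provided the optimistic path never changes. His Theorem 4 derives a lower bound from a cut, for his own interval construction only. The two bounds can be far apart, and neither depends on how the costs actually move.

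We drop the stable path and the cut. The following hold on every graph.

- **M1 (bounded noise).** Each trajectory has a *cover number*, which bounds the sensing of every always-valid policy from below. One deterministic online policy attains it up to constant factors in the count and in $\rho,q,\varepsilon$. In particular, it sustains $\varepsilon$ with at most **6** times the observations that a clairvoyant policy needs for $\varepsilon/4$ under the bounds $2\rho,2q$.
- **M2 (Gaussian noise).** Suppose the costs have drift at most $(1-\gamma)\rho$, and let the error level be $\alpha\le1/64$. With probability $1-\alpha$, an online policy is within a factor
$$O\!\left(\frac{\ln T}{\gamma}\Big(1+\frac{L\ln(mT)}{\ln(1/\alpha)}\Big)\right)$$
of every policy with the same $\rho,\varepsilon,\alpha$. This includes randomized policies designed for the trajectory.
- **M3 (unknown noise).** For regular noise laws, including Cauchy, and under the same margin, the factor is polylogarithmic against certificates built from valid edge intervals.
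- **M4 (limits).** The term $L/\ln(1/\alpha)$ in M2 is necessary, already without noise. The margin in M1 is necessary too.

**The credit rule.** All our policies choose edges in the same way. Each edge holds a credit in $[0,1]$, initially $0$. A *step* takes a path $P$ and weights $x_e\ge0$ with $x(P)>0$. It raises the credits on $P$ at speeds $x_e$ until an edge of positive weight has credit $1$, possibly at once. It observes one such edge and resets that edge's credit to $0$. Two facts follow.

- (C1) $N$ is at most the total credit issued.
- (C2) An edge receives at most one unit of credit between consecutive observations of it, and at most one after the last.

The rule adapts the local-ratio method of Bar-Yehuda and Even (1985), which Halldórsson and de Lima (arXiv:2012.09475) used for query problems. Comparison with a clairvoyant observer of moving data goes back to Kahan (1991). The margin is a resource augmentation in the sense of Sleator and Tarjan (1985).

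## 2 The threshold of a trajectory (M1)

**Assumption 2** (N1: bounded noise)**.** *Always $|\eta|\le q$, with $q$ known. The noise is otherwise arbitrary.*

**Construction.** We keep Attri's intervals. If the last reading of $e$ is $\hat c_e$ and has age $a_e$, put
$$[\ell_e,u_e]=[\hat c_e-q-\rho_ea_e,\ \hat c_e+q+\rho_ea_e].$$
The interval may be intersected with any range known to contain the cost. For an $\ell$-shortest path $P$, the certificate $(\ell(P),u(P),P)$ is always valid. For nonnegative costs it takes one run of Dijkstra's algorithm.

Whenever the gap exceeds $\varepsilon$, the *interval policy* makes a step on $P$ with weights $W_e=u_e-\ell_e$, and then recomputes the certificate. Its *paced* form makes at most one step per round. Its *bursting* form continues within the round until the gap is at most $\varepsilon$.

**Definition 1** (cover number)**.** *For $S\subseteq E\times\{1,\dots,T\}$, let $b_e$ be the age in round $t$ of the latest pair $(e,v)\in S$ with $v\le t$. Put*
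$$\ell^S_e(t)=c_e(t-b_e)-2q-\rho_eb_e,$$
*or $-\infty$ if there is no such pair. Call $S$ a cover if*
$$\ell^S(P,t)\ge\mathrm{OPT}(t)-\varepsilon\qquad\text{for all paths }P\text{ and all }t>t_0 .$$
*Let $\mathrm{Cov}(c;\rho,q,\varepsilon)$ be the least size of a cover, or $\infty$ if there is none. Define $\mathrm{Cov}^+$ in the same way with $\max(\ell^S_e,0)$ in place of $\ell^S_e$.*

**Theorem 1** (M1a: achievability on every trajectory)**.** *Under A1 and N1, for every $\gamma>0$, both forms of the interval policy satisfy*
$$N\le\Big(2+\frac4\gamma\Big)\,\mathrm{Cov}\Big(c;\,(1+\gamma)\rho,\,(1+\gamma)q,\,\frac{\gamma\varepsilon}4\Big).$$
*If the right side is finite, the bursting form leaves no round open.*

*If the intervals are intersected with a known range $[c_{\min},c_{\max}]$, where $c_{\min}>0$, then with $\omega=\min\{\gamma/2,\ c_{\min}/c_{\max}\}$ we also have*
$$N\le\Big(2+\frac2\omega\Big)\,\mathrm{Cov}^+\Big(c;\,(1+\gamma)\rho,\,(1+\gamma)q,\,\frac{\omega\varepsilon}2\Big).$$

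*Proof.* For the first claim put $\omega=\gamma/2$, and let $S$ be a cover for the stated parameters. Consider a step on $P$ in round $t$. Call $e\in P$ *behind* if $b_e<a_e$, and let $B$ be the set of such edges.

If $e$ is not behind, then $a_e\le b_e$. By N1 and then A1,
$$\ell_e\ \ge\ c_e(t-a_e)-2q-\rho_ea_e\ \ge\ c_e(t-b_e)-2q-\rho_eb_e\ =\ \ell^S_e+\gamma(2q+\rho_eb_e).$$
Since $W_e\le2(q+\rho_ea_e)$, this gives $\ell_e-\ell^S_e\ge\omega W_e$.

If $e$ is behind, then $\ell^S_e\le c_e(t)\le u_e$ gives $\ell_e-\ell^S_e\ge-W_e$.

We also know that $\ell(P)\le\mathrm{OPT}(t)$, that $\ell^S(P,t)\ge\mathrm{OPT}(t)-\omega\varepsilon/2$, and that $W(P)>\varepsilon$. Therefore
$$\omega\big(W(P)-W(B)\big)-W(B)\ \le\ \ell(P)-\ell^S(P,t)\ \le\ \tfrac\omega2W(P).$$
So in every step at least a fraction $\omega/(2+2\omega)$ of the credit goes to edges that are behind.

Now let the policy observe $e$ in rounds $t_1\le t_2\le\cdots$. Suppose $e$ receives credit while behind, between its $j$-th and $(j+1)$-st observations. Then $S$ contains a pair $(e,v)$ with $t_j<v\le t_{j+1}$, where $t_{j+1}$ is read as $T$ after the last observation. These ranges are disjoint. By (C2), the total credit that edges receive while behind is therefore at most $|S|$. Now (C1) gives $N\le(2+2/\omega)|S|$. The bound applies to every finite initial sequence of steps, so every burst ends.

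For the second claim, replace $\ell^S_e$ by $\max(\ell^S_e,0)$. The inequality for edges that are not behind survives, because also $\ell_e\ge c_{\min}\ge\omega W_e$. The inequality for edges that are behind survives, because $c_e(t)>0$. The rest is unchanged. □

Call a policy *$(\rho,q)$-safe* if its certificates are always valid, for every trajectory of drift at most $\rho$ and all noise bounded by $q$. It may use any construction, make any number of observations per round, and be designed with knowledge of $c$. It *sustains $\varepsilon$ on $c$* if it leaves no round open, whatever the noise within the bound.

**Theorem 2** (M1b: impossibility for every safe certificate)**.** *Let $c$ satisfy A1. A $(\rho,q)$-safe policy that sustains $\varepsilon$ on $c$ makes at least $\mathrm{Cov}(c;\rho,q,\varepsilon)$ observations, burn-in included, for some admissible noise. If $c$ is positive and safety is required only for positive trajectories, the bound holds with $\mathrm{Cov}^+$.*

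*Proof.* Fix the policy's random bits and run it on $c$ with all noise equal to $-q$. Let $S$ be the set of pairs it observes, and fix $t>t_0$. If the last observation of $e$ up to round $t$ was in round $v_e$, put
$$c'_e(v)=c_e(\min\{v,v_e\})-2q-\rho_e(v-v_e)_+ .$$
Give each unobserved edge an arbitrarily negative constant cost.

The trajectory $c'$ has drift at most $\rho$. With noise $+q$ it produces the same run through round $t$. Safety on $c$ and on $c'$ gives
$$\mathrm{OPT}(t)-\varepsilon\le\mathrm{UB}-\varepsilon\le\mathrm{LB}\le c'(P,t)$$
for every $P$. Hence $S$ is a cover. In the positive case use $\max(c',\delta)$, which explains the same readings within the noise bound when $0<\delta\le\min_{e,v}c_e(v)$, and let $\delta\downarrow0$. □

**Corollary 1** (constant competitiveness)**.** *Assume A1 and N1. If some $(2\rho,2q)$-safe policy sustains $\varepsilon/4$ on $c$ with at most $M$ observations, then the bursting interval policy sustains $\varepsilon$ with $N\le6M$. The paced form leaves at most $6M$ rounds open.*

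*Proof.* Combine Theorem 2 with Theorem 1 at $\gamma=1$. □

**Remark 1** (relation to T2′)**.** On a single path with constant costs and a common drift bound, the cover constraint reads $2Lq+\rho\sum_eb_e\le\varepsilon$. At one observation per round this is T2′, up to a factor 2 in the drift term. On $K$ parallel edges of equal constant cost, the cut bound of T2′ is only $2q$. A cover must revisit every edge within $1+(\varepsilon-2q)/\rho$ rounds, so one observation per round requires $\varepsilon\ge2q+\rho(K-1)$.

**Remark 2** (closest earlier work)**.** Evans and Kirkpatrick (arXiv:2205.09243) obtain competitive query frequencies for the congestion of moving entities, by integrating a stationary demand over time. For paths that integral can be much too small. Let $K$ slow parallel edges of constant cost compete with a fast edge that is far cheaper, except for ties in isolated rounds. With $q=0$, each tie forces $K$ observations, although costs frozen at the tie would need only about $K\rho/\varepsilon$ per round.

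For static selection of a cheapest set with adversarial values, the best deterministic query ratio is linear in the set size (Erlebach, Hoffmann and Kammer, 2016). Megow and Schlöter (arXiv:2211.01097) treat that problem as a covering problem, as Definition 1 does here. For balanced random values their ratio is polylogarithmic in the number of sets, and that number can be exponential for paths. The first ratio in Theorem 1 depends on the margin alone.

## 3 Charging to a randomized rival

We now allow certificates to fail with small probability. Fix $c$, a margin $\gamma>0$ and a level $0<\alpha\le1/64$. A *neighbor* of $c$ is a trajectory $c'$ such that $c'-c$ has drift at most $\gamma\rho$.

**Definition 2** (rival)**.** *A rival for a noise law $F$ is a policy whose observations have iid noise of law $F$. It may be randomized and adaptive, know $c$ and $F$, and make any number of observations per round. After each round $t>t_0$ it reports a number $\mathrm{LB}'_t$ such that*

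- (R1) $\mathbb P_{c'}\big(\mathrm{LB}'_t>\mathrm{OPT}_{c'}(t)\big)\le\alpha$ *for every neighbor $c'$;*
- (R2) *the event $\mathcal E_t=\{\mathrm{LB}'_t\ge\mathrm{OPT}_c(t)-\varepsilon\}$ has $\mathbb P_c(\mathcal E_t)\ge1/2$.*

*Let $M$ be its expected number of observations on $c$, which we may assume finite. Let $\mu_e(J)$ be the expected number made on edge $e$ in the rounds $J$.*

If $c$ has drift at most $(1-\gamma)\rho$, all its neighbors satisfy A1. In that case a policy is a rival whenever, in each round, it is valid at level $1-\alpha$ under A1 and reaches gap $\varepsilon$ on $c$ with probability at least $1/2+\alpha$. Both sides then work with identical parameters.

For a round $t$, a path $P$ and weights $x_e$, put
$$D_t(P)=c(P,t)-\mathrm{OPT}(t)+\varepsilon,$$
$$J_e=\{v\le t:\rho_e(t-v)<x_e\},\qquad J_e^+=\{v\le t:\gamma\rho_e(t-v)<128x_e\}.$$

**Lemma 1** (dents)**.** *Let $t>t_0$ and $0\le h_e\le128x_e$, and put $c^h_e(v)=c_e(v)-(h_e-\gamma\rho_e|t-v|)_+$. Consider a rival's runs on $c$ and on $c^h$ through round $t$.*

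1. *The trajectory $c^h$ is a neighbor. If $h(P)>D_t(P)$, then $\mathbb P_{c^h}(\mathcal E_t)\le\alpha$.*
2. *The runs can be coupled to agree unless the run on $c$ observes some $e$ with $h_e>0$ during $J_e^+$.*
3. *If the relative entropy from $F$ to its translate by $z$ is at most $Iz^2$ for all $z$, then $\mathrm{KL}(\mathbb P_c\|\mathbb P_{c^h})\le I\sum_e\mu_e(J_e^+)h_e^2$.*

*Proof.* The dent has drift at most $\gamma\rho$ and lowers $c(P,t)$ by $h(P)$. If $h(P)>D_t(P)$, the new optimum is below $\mathrm{OPT}_c(t)-\varepsilon$, so (R1) gives part 1.

Up to round $t$, the dent on $e$ is supported in $J_e^+$ and has depth at most $h_e$. Sharing the noise and the random bits gives part 2. Part 3 is the chain rule for relative entropy, as in Kaufmann, Cappé and Garivier (2016, Lemma 1). The divergence of the runs is the sum, over pairs $(e,v)$, of the expected number of observations times the divergence of one observation. □

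Set $\Phi=1$ if $\gamma\ge128$, and $\Phi=2+(128/\gamma)\ln T$ otherwise.

**Lemma 2** (charging)**.** *Fix a rival, a number $R>0$, and a run of the credit rule with at most one step per round. In a step, let $n_e$ count the policy's earlier observations of $e$ in $J_e$. Call an edge $e\in P$ of positive weight* paid *if*
$$n_e+1\le R\,\mu_e(J_e^+),$$
*and* unpaid *otherwise. If paid edges carry at least half of $x(P)$ in every step, then $N\le2R\Phi M$.*

*Proof.* By (C1), it suffices to bound the credit that edges receive while paid by $R\Phi M$.

Fix $e$. Select the last round $t_1$ in which $e$ is paid, with its windows $J_1$ and $J_1^+$. Select the last such round $t_2$ before all of $J_1$, and continue. The intervals $J_i$ are disjoint and contain all rounds in which $e$ is paid. By (C2), the credit that $e$ receives during $J_i$ is at most the value of $n_e+1$ in round $t_i$. This is at most $R\mu_e(J_i^+)$.

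It remains to show that each round $v$ lies in at most $\Phi$ of the sets $J_i^+$. Put $K=128/\gamma$. If $K\le1$, then $J_i^+\subseteq J_i$ and we are done.

Otherwise let $w_i\in(0,\infty]$ be the value of $x_e/\rho_e$ in round $t_i$. We have $t_{i+1}\le t_i-w_i$, and $v\in J_i^+$ means $0\le t_i-v<Kw_i$. So $v\in J_i^+$ implies
$$t_{i+1}-v<(1-1/K)(t_i-v).$$
Along the indices with $v\in J_i^+$, the integers $t_i-v\in[0,T)$ therefore decrease geometrically. There are at most $2+K\ln T$ of them. Summing over $e$ finishes the proof. □

## 4 Competing with every sound certificate (M2)

**Assumption 3** (N2: sub-Gaussian noise)**.** *Given the past and the chosen edge, $\mathbb E\,e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma\ge0$ known.*

**Construction.** We average recent readings and pool their noise along each path. Put $\beta=\ln(2/\alpha)+L\ln(mT^2)$. Let $w_e(n)$ be the age of the $n$-th most recent observation of $e$. Define
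$$x_e(\theta)=\min_n\ \max\{\rho_ew_e(n),\ \theta/n\},$$
where $n$ runs from $1$ to the number of observations of $e$ so far. For each path $P$, choose $\theta=\theta(P)$ so that
$$\theta\sum_{e\in P}x_e(\theta)=2\sigma^2\beta. \tag{1}$$
The left side is continuous and increases strictly from $0$ to $\infty$, so $\theta$ is unique.

Write $x_e=x_e(\theta)$, and let $\nu_e$ be a minimizing $n$. Both depend on $P$. Let $\hat c(P)$ be the sum, over $e\in P$, of the mean of the last $\nu_e$ readings of $e$.

The *pooled policy* picks $P$ to minimize $\hat c(P)-2x(P)$ and reports
$$\big(\hat c(P)-2x(P),\ \hat c(P)+2x(P),\ P\big).$$
If $4x(P)>\varepsilon$, it then makes one step on $P$ with weights $x_e$. It observes at most one edge per round.

**Theorem 3** (M2: validity and competitiveness)**.** *Under A1 and N2, the following hold together with probability at least $1-\alpha$. The pooled certificate is valid in all rounds $t_0<t\le T$. For every $\gamma>0$ and every rival for $F=\mathcal N(0,\sigma^2)$,*
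$$N\ \le\ 2^{14}\,\Phi\,\frac{\beta}{\ln(1/\alpha)}\,M\ =\ O\!\left(\Phi\Big(1+\frac{L\ln(mT)}{\ln(1/\alpha)}\Big)\right)M .$$

*Proof.* *Validity.* Fix a path and, on each of its edges, a block of $\nu_e$ consecutive observations, specified by its first index and its length. There are at most $(mT^2)^L$ such choices.

The sum of the block means of the noise is a martingale sum with predictable coefficients. Their squares add to at most $\sum_e1/\nu_e$. The sum therefore exceeds $\sigma\sqrt{2\beta\sum_e1/\nu_e}$ in absolute value with probability at most $2e^{-\beta}$. With probability at least $1-\alpha$, no choice does so. We work on this event.

For the blocks used in $\hat c(P)$, the drift error is at most $\sum_e\rho_ew_e(\nu_e)\le x(P)$. If $\sigma>0$, then $1/\nu_e\le x_e/\theta$, so by (1) the noise error is at most $\sigma\sqrt{2\beta x(P)/\theta}=x(P)$. If $\sigma=0$ there is no noise. Hence $|\hat c(P)-c(P,t)|\le2x(P)$ for all paths and rounds, which proves validity.

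*Two facts about a step.* Validity gives $c(P,t)-\mathrm{OPT}(t)\le4x(P)$, and a step requires $\varepsilon<4x(P)$. Thus
$$D_t(P)<8x(P). \tag{2}$$
If $n_e\ge1$, then $\rho_ew_e(n_e)<x_e$, and the definition of $x_e$ forces $\theta/n_e\ge x_e$. So for every edge of positive weight,
$$n_e\le\theta/x_e. \tag{3}$$

We apply Lemma 2 with $R=2^{13}\beta/\ln(1/\alpha)$. Suppose that in some step the unpaid edges carry more than half of $x(P)$. Freeze $t,P,x,\theta$. All probabilities below refer to a separate run of the rival.

Split the unpaid edges into $A_1$, where $x_e<\theta$, and $A_2$, where $x_e\ge\theta$. One of these sets has weight at least $x(P)/4$.

*Case 1: $x(A_1)\ge x(P)/4$.* Here $\theta>0$, so $\sigma>0$. By (3), $\mu_e(J_e^+)<2\theta/(Rx_e)$ on $A_1$. Take $h_e=32x_e$ on $A_1$ and $h_e=0$ elsewhere. Then $h(P)>D_t(P)$ by (2), so $\mathbb P_{c^h}(\mathcal E_t)\le\alpha$. Data processing, (R2) and $\alpha\le1/64$ give
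$$\mathrm{KL}(\mathbb P_c\|\mathbb P_{c^h})\ge\tfrac12\ln(1/\alpha)-\ln2\ge\tfrac13\ln(1/\alpha).$$
On the other hand, part 3 of Lemma 1 and (1) give
$$\mathrm{KL}(\mathbb P_c\|\mathbb P_{c^h})\le\sum_{e\in A_1}\frac{2\theta}{Rx_e}\cdot\frac{(32x_e)^2}{2\sigma^2}\le\frac{2048\beta}{R}=\tfrac14\ln(1/\alpha).$$
This is a contradiction.

*Case 2: $x(A_2)\ge x(P)/4$.* A single reading may now expose a dent, so we dent a random set of edges and show that the rival misses it too often.

By (3), $\mu_e(J_e^+)<2/R$ on $A_2$. Let $H$ be the set of $e\in A_2$ that the rival, run on $c$, observes during $J_e^+$. Markov's inequality gives
$$\mathbb P_c\big(|H|>16L/R\big)\le\tfrac18,\qquad\mathbb P_c\big(x(H)>x(A_2)/2\big)\le\tfrac4R\le\tfrac18 .$$
With probability at least $1/4$, the event $\mathcal E_t$ holds and neither of these two events does.

Let $U$ be an independent, uniformly random subset of $A_2$. Given $H$, it avoids $H$ with probability $2^{-|H|}$. Conditional on that, $x(U)\ge x(A_2\setminus H)/2$ with probability at least $1/2$, by symmetry under complementation in $A_2\setminus H$. Averaging over $U$, we find a fixed $U$ with $x(U)\ge x(P)/16$ and
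$$\mathbb P_c\big(\mathcal E_t,\ U\cap H=\emptyset\big)\ \ge\ 2^{-3-16L/R}\ \ge\ \alpha^{1/2+1/512}\ >\ \alpha .$$
The middle inequality uses $\alpha\le1/64$ and $\beta\ge L$.

Take $h_e=128x_e$ on $U$ and $h_e=0$ elsewhere. Part 2 of Lemma 1 gives $\mathbb P_{c^h}(\mathcal E_t)>\alpha$. But $h(P)\ge8x(P)>D_t(P)$, which contradicts part 1.

Both cases are impossible, so Lemma 2 gives $N\le2R\Phi M$. □

**Remark 3** (the static counterpart)**.** For fixed Gaussian means, Chen, Gupta, Li, Qiao and Wang (arXiv:1706.01081) identify the best member of a set family $\mathcal F$ within a factor of about $1+\ln|\mathcal F|/\ln(1/\alpha)$ of the instance-wise lower bound, up to logarithms of the optimality gap. They also show that pooling across coordinates is essential. Theorem 3 gives a guarantee of that type for moving costs, with a certificate required in every round. It has no fixed noise floor such as $2Lq$.

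## 5 Unknown and heavy-tailed noise (M3)

**Assumption 4** (N3: median zero)**.** *Given the past and the chosen edge, $\mathbb P(\eta>0)\le1/2$ and $\mathbb P(\eta<0)\le1/2$.*

**Assumption 5** (N4: regular noise)**.** *The noise is iid with law $F$. For some $\sigma>0$ and $\kappa\ge1$, unknown to the policy,*
$$\min\{\mathbb P(\eta\le z),\ \mathbb P(\eta\ge-z)\}\ge\tfrac12+\tfrac{z}{4\sigma}\qquad(0\le z\le\sigma),$$
*and the relative entropy from $F$ to its translate by $z$ is at most $\kappa z^2/\sigma^2$ for all real $z$.*

N4 implies N3. Its first condition holds for every symmetric unimodal density, with $\sigma$ the upper quartile. Its second holds for Gaussian, Laplace and all Student-t laws, with $\kappa$ depending only on the shape.

**Construction.** Put $\beta_0=\ln(4mT^2/\alpha)$, and read each edge $\lceil2\beta_0\rceil$ times during the burn-in. For $n\ge2\beta_0$, let $k_n=\lceil n/2+\sqrt{n\beta_0/2}\,\rceil\le n$. Let the last $n$ readings of $e$ be $Y_i$, taken in rounds $v_i$. Define
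$$\ell_e=\max_n\ \big\{k_n\text{-th largest of }Y_i-\rho_e(t-v_i)\big\},$$
$$u_e=\min_n\ \big\{k_n\text{-th smallest of }Y_i+\rho_e(t-v_i)\big\}.$$
These are the classical sign-test intervals, corrected for drift and intersected over windows. Multiscale sign tests appear in Dümbgen and Johns (2004). As before, the intervals may be intersected with a known range.

The *sign policy* reports $(\ell(P),u(P),P)$ for an $\ell$-shortest path $P$. If the gap exceeds $\varepsilon$, it makes one step on $P$ with weights $x_e=(u_e-\ell_e)_+/8$.

Call a rival *edgewise* if $\mathrm{LB}'_t=\min_P\ell'(P)$ for reported numbers $\ell'_e$ that satisfy
$$\mathbb P_{c'}\big(\ell'_e\le c'_e(t)\text{ for all }e\in P\big)\ge1-\alpha$$
for every neighbor $c'$ and every fixed path $P$. Any edge intervals with error probability at most $\alpha/L$ have this property.

**Theorem 4** (M3: no calibration and no moments)**.** *Under A1 and N3, the sign certificate is valid in all rounds $t_0<t\le T$ with probability at least $1-\alpha/2$. Under A1 and N4, with probability at least $1-\alpha$, it is valid in all these rounds and*
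$$N\le2^{22}\,\kappa\,\beta_0\,\Phi\,M$$
*for every $\gamma>0$ and every edgewise rival for $F$.*

*Proof.* *Validity.* If $\ell_e>c_e(t)$, then by A1 some block of $n$ consecutive observations of $e$ has at least $k_n$ positive noise values. For a fixed block, the Azuma–Hoeffding inequality bounds this probability by $e^{-\beta_0}$. The upper end is symmetric. A union bound over $mT^2$ blocks and two ends gives $\alpha/2$.

*Widths.* Assume N4. For $n\ge32\beta_0$ put $z_n=\sigma\sqrt{32\beta_0/n}\le\sigma$. In a block of length $n$, the expected number of noise values that are at least $-z_n$ is at least $n/2+2\sqrt{n\beta_0/2}$. Hoeffding's inequality shows that the actual number is at least $k_n$, except with probability $e^{-\beta_0}$. The same holds for values at most $z_n$. Outside a further event of probability $\alpha/2$, we therefore have
$$8x_e=u_e-\ell_e\le4\rho_ew_e(n)+2z_n$$
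for every available $n\ge32\beta_0$.

If $n_e\ge32\beta_0$, take $n=n_e$ and use $\rho_ew_e(n_e)<x_e$. This gives $n_e<8\beta_0\sigma^2/x_e^2$. In every case,
$$n_e+1\le33\beta_0\max\{1,\sigma^2/x_e^2\}. \tag{4}$$

*Charging.* In a step, validity and $\varepsilon<8x(P)$ give $D_t(P)<16x(P)$. Take $R=2^{21}\kappa\beta_0$, and suppose that the set $A$ of unpaid edges has $x(A)>x(P)/2$.

Run the rival on $c$. With probability at least $1/2-\alpha$, the numbers $c_e(t)-\ell'_e$ for $e\in P$ are nonnegative and sum to at most $D_t(P)<32x(A)$. On that event, the edges of $A$ with $\ell'_e>c_e(t)-64x_e$ carry at least half of $x(A)$. Hence some fixed $e\in A$ satisfies
$$\mathbb P_c\big(\ell'_e>c_e(t)-64x_e\big)\ge\tfrac14-\tfrac\alpha2 .$$

Dent this edge alone, with $h_e=64x_e$. The same event now has probability at most $\alpha$. The two runs are thus at total variation distance at least $1/4-3\alpha/2>1/5$.

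If $x_e\ge\sigma$, part 2 of Lemma 1 and (4) bound this distance by $\mu_e(J_e^+)<33\beta_0/R<1/5$. If $x_e<\sigma$, part 3 and (4) bound the relative entropy by $33\cdot64^2\kappa\beta_0/R=33/512$. Pinsker's inequality then bounds the distance by $\sqrt{33/1024}<1/5$. Both cases are contradictory, so Lemma 2 applies. □

**Remark 4** (coverage)**.** Attri's Corollary 1 concerns one round. It assumes symmetric unimodal noise and a calibration buffer, and its level carries two further deductions. Theorem 4 needs only A1 and median-zero noise for validity. Because it covers all rounds at once, a planner may act in a round chosen by reading the certificate.

## 6 Limits on online policies (M4)

The factor $L/\ln(1/\alpha)$ reflects the difference between checking a known answer and finding one. Chen et al. use the same distinction in their static lower bound.

**Theorem 5** (M4: the length factor is necessary)**.** *Let $L\ge32$, $\alpha\le1/64$ and $\eta\equiv0$. There are a graph with $2L$ edges, parameters $\rho,\varepsilon,t_0$, a horizon $T=O(L^2+L\ln(1/\alpha))$, and a family of trajectories of drift at most $\rho/2$ with the following properties. Call a policy sound if it is valid at level $1-\alpha$ in each round, on every trajectory satisfying A1.*

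1. *For each $c$ in the family, some sound policy leaves no round open on $c$ and makes at most $400L\ln(1/\alpha)$ observations in expectation.*
2. *For every sound policy there is a $c$ in the family on which, after the burn-in, the expected number of observations plus open rounds is at least $L^2/8$.*

*Proof.* Join $L$ pairs of parallel edges in series. Put
$$\rho_e=2,\quad\tau=L+\lceil2\ln(1/\alpha)\rceil,\quad\varepsilon=\tau L/8,\quad t_0=2L .$$
After the burn-in come $L$ epochs of $3\tau$ rounds, so $T\le4\tau L$. All base costs are $1$. In each epoch one edge of each pair is chosen. In the epoch's $j$-th round its cost is raised by $\min\{j,\tau,3\tau-j\}$.

*Part 1.* Observe all edges in round 1. Afterwards, observe each edge in each round independently with probability $r=6\ln(1/\alpha)/\varepsilon\le1$. While all readings agree with $c$, report $\mathrm{OPT}_c(t)\pm\varepsilon/2$ and a $c$-optimal path. After a disagreement report infinite bounds. The expected number of observations is at most $2L+2LTr\le400L\ln(1/\alpha)$.

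Let the true trajectory be $c'$ and put $d=c'-c$, which has drift at most 3. A finite certificate in round $t$ can be invalid only if $d(1)=0$ and $\sum_e|d_e(t)|>\varepsilon/2$. In that case $d_e(v)\ne0$ in at least $|d_e(t)|/3$ rounds $v\le t$, for each $e$. All these pairs are missed with probability at most $e^{-r\varepsilon/6}=\alpha$.

*Part 2.* Choose the raised edges independently and uniformly, and fix an epoch. If with probability at least $1/4$ the policy makes more than $L/2$ observations in it, the epoch costs at least $L/8$ in expectation.

Otherwise, consider any of the at least $\tau$ rounds in which the raise equals $\tau$. A valid certificate of gap at most $\varepsilon$ names a path with at most $L/8$ raised edges. Given a history that leaves at least $L/2$ pairs unobserved in this epoch, the choices in those pairs are still independent and uniform. By Hoeffding's inequality, the named path then qualifies with probability at most $e^{-L/16}<1/4$.

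So the round is open with probability at least $1-\frac14-\frac14-\alpha\ge\frac14$, and the epoch costs at least $\tau/4\ge L/8$. Sum over the $L$ epochs and pick a trajectory that attains at least the average. □

**Proposition 1** (three restrictions in M1)**.** *Let $q=0$, and consider deterministic online policies that are safe for the stated class of costs and meet the stated gap on every trajectory constructed below.*

1. *(Margin.) A gap below 1 can require $L^2$ observations per round on a trajectory with $\mathrm{Cov}(c;\rho,0,0)\le m+(L+1)(T-t_0)$.*
2. *(Cost floor.) With costs in $[1/(2L),1]$, a gap below $1/2$ can require $L$ observations per round on a trajectory with $\mathrm{Cov}^+(c;(1+\gamma)\rho,0,0)\le1+T-t_0$ for every $\gamma>0$.*
3. *(Peak rate.) For integers $K,C\ge1$, a gap of at most $CK$ in every round can require $K^2/(C+1)$ observations in a single round, although a cover for $(2\rho,0,2K)$ uses at most $2K$ per round after the burn-in.*

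*Proof.* *Part 1.* Take $L$ disjoint paths of $L$ edges with $\rho_e=1$, and a direct edge with $\rho_e=L$. All $L+1$ paths have equal cost during the burn-in. In each later round the direct edge falls by $L-1$. On each long path one edge pauses and the others fall by 1.

Let $S$ contain all edges in round $t_0$, and afterwards the direct edge and the paused edges. Then $\ell^S=c$ after the burn-in, so $S$ is a cover.

The adversary pauses the edge that the policy inspects last on each path, or an uninspected edge if there is one. If an edge is uninspected, the readings are consistent with no pause on its path. Safety then forces a gap of at least 1.

*Part 2.* Take a direct edge of cost 1 with $\rho_e=0$, and a path of $L$ edges with $\rho_e=1$. In each round one edge of the path costs 1 and the others cost $1/(2L)$. A cover reads the direct edge once and the expensive edge in every round.

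The adversary again chooses the edge inspected last, or an uninspected one. Unless all $L$ edges are inspected, the path could cost $1/2$, so the gap is at least $1/2$.

*Part 3.* Let $T>t_0+CK$. Take a direct edge of cost 0 with $\rho_e=0$, and $K$ branches. Each branch is a gate edge with $\rho_e=2T$, followed by a bundle of $K^2$ parallel edges of cost 0 with $\rho_e=1$. All gates cost $2T$, except that one drops to 0 in round $T$.

A cover reads every edge in the burn-in and every gate in each later round. During the last $K$ rounds it also reads the bundle behind the dropping gate, $K$ edges per round.

A safe policy with gap at most $CK$ in round $T$ must read that whole bundle during rounds $T-CK,\dots,T$. Suppose it makes at most $k$ observations per round. Some bundle receives at most $Ck$ of them in rounds $T-CK,\dots,T-1$, and the adversary drops that bundle's gate. Hence $K^2\le Ck+k$. □

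## Accounting of assumptions and open points

1. **The margin.** M1 compares with larger drift and noise bounds and a rescaled target. M2 and M3 compare at identical parameters when the costs stay a fixed fraction below the drift bound. By Proposition 1, M1 fails for deterministic policies with no margin.

2. **Total sensing.** The bounds concern the total number of observations. At one observation per round, up to $N$ rounds may stay open. Proposition 1 rules out a constant ratio for the peak rate of deterministic safe policies. When the optimistic path is stable, Attri's Theorem 3 has better constants and leaves no round open.

3. **Positive costs.** Rivals in M2 and M3 must be sound for real-valued neighbors, much as Attri's Theorem 4 measures widths without clipping. Only M1 treats competitors that exploit positivity. The resulting dependence of the ratio on $c_{\max}/c_{\min}$ is necessary for deterministic policies.

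4. **Computation.** For nonnegative costs, the interval and sign policies need one shortest-path computation per certificate. No polynomial running time is claimed for the pooled policy. Sections 4 and 5 assume that the horizon is known.

5. **Sharpness.** The constants are not optimized, and we do not know whether the factor $\Phi$ is needed. Theorem 5 is proved for noiseless observations and for certificates that name a path.
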